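# Lower bounds for control parameterization of analytic optimal control problems with a bound constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many parameters are needed to represent optimal controls with error $\varepsilon=e^{-L}$. We take the worst case over problems with $n\ge1$ states, a scalar control with a one-sided bound, and uniformly analytic, time-dependent data. The solutions are assumed to be uniformly bounded and continuous, and to satisfy a uniform Legendre-Clebsch condition on the free arcs. For controls with $J\le cL$ free arcs we show that the metric entropy has the exact order $LN_*$, where $N_*=L\min\{J/(1+\log J),(L/J)^{n+1}\}$, and that every stable parameterization needs at least $cN_*$ parameters. Piecewise polynomials with free junction points attain this order if $J$ is at most of order $(L^{n+1}\log L)^{1/(n+2)}$, but not beyond.

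**Keywords:** nonlinear optimal control, bound constraints, control parameterization, metric entropy, lower bounds.

## 1. Introduction

Junction points between free arcs and boundary arcs limit the smoothness of optimal controls. Alt (2003) treats them as unknowns and approximates each arc separately by piecewise polynomials of degree $k$. For finitely many smooth arcs, nontangential junctions and a strong second-order condition he obtains the order $k+1$. For analytic data one may let $k$ grow. It is then natural to ask for the best possible rate, and whether each arc really needs its own coefficients.

Upper estimates of a related kind for $hp$ collocation can be found in Hager et al. (2019). For state constraints, Trélat, Mortari (2026) obtain geometric convergence with unknown junction points, and show that a single polynomial slack function converges only algebraically. These results concern particular parameterizations. Bounds on the number of switchings for piecewise analytic systems are due to Brunovský (1980) and Sussmann (1982), see also Shen (2010).

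Limits for arbitrary parameterizations are expressed by metric entropy and nonlinear widths (see Kolmogorov, Tikhomirov, 1961, DeVore, Howard, Micchelli, 1989, Petrova, Wojtaszczyk, 2021). Linear widths for control problems are studied in Zuyev, Feng, Benner (2024) and Kleikamp, Lazar, Muñoz (2026). We know of no earlier sharp entropy estimate for constrained optimal controls.

Here we determine the order of the entropy for uniformly analytic problems with $n$ states and one scalar bound, under Assumptions (C1)–(C3) below. Let $L=\log(1/\varepsilon)$. For controls with $1\le J\le c_0L$ free arcs the entropy is of order $LN_*$, where

$$
N_*(\varepsilon,J)=L\,\min\Big\{\frac{J}{1+\log J},\ \Big(\frac LJ\Big)^{n+1}\Big\}. \tag{1}
$$

Every parameterization that is stable in the sense of Corollary 6.1 needs at least $cN_*$ parameters. The first term in (1) is the cost of approximating arc by arc. Alt's way of representing the control is therefore of optimal order up to

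$$
J_*=(L^{n+1}\log L)^{1/(n+2)}
$$

arcs, and we show that it loses this property beyond $J_*$.

If the number of arcs is not prescribed, the required number of parameters is of order $L\,(L/\log L)^{(n+1)/(n+2)}$. A bounded analytic function of $t$ needs only order $L$. Thus a single bound excludes uniform geometric convergence, and it makes the rate for a scalar function of time depend on the state dimension. The lower estimates use only strongly convex problems with nontangential junctions. All these statements concern the worst case over a class of problems.

Section 2 contains the assumptions and an extension lemma. In Section 3 we show that a control with many arcs is exponentially close to the bound. Section 4 derives two upper estimates. In Section 5 we construct problems whose free arcs lie on prescribed extremals. Section 6 uses them to prove the lower estimates and the main theorem.

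## 2. Optimality conditions

We normalize the time interval and the bound, and study

$$
\text{(OC)}\qquad \mathrm{Min}\ \int_0^1\varphi(t,x(t),u(t))\,dt+\phi(x(1))
$$

subject to

$$
\dot x(t)=\psi(t,x(t),u(t)),\qquad x(0)=a,\qquad u(t)\le0,
$$

where $x\in W^{1,\infty}(0,1;\mathbb R^n)$, $u\in L^\infty(0,1;\mathbb R)$ and $n\ge1$. With time as an additional state this is the problem of Alt (2003).

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_p$ for the norm of $L^p(0,1)$, and $\|\cdot\|_S$ for the supremum on a set $S$. For a real set $S$, the set of complex points at distance less than $r$ from $S$ is denoted by $S_r$. We fix $0<\rho\le1$, $M\ge5$ and $0<\alpha\le1/2$, put $Q=[0,1]\times[-1,1]^{n+1}$, and assume:

(C1) $(x,u)$ is a local solution, $u$ is continuous, and $(t,x(t),u(t))\in Q$ for all $t$.

(C2) $\varphi,\psi,\phi$ extend holomorphically to $Q_\rho$ and are bounded there by $M$.

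Let $y=(x,\lambda)$, $H(t,y,u)=\varphi+\lambda^T\psi$ and $f=(\psi,-H_x^T)$. The first order conditions are

$$
\dot y=f(t,y,u),\qquad \lambda(1)^T=\phi_x(x(1)),\qquad H_u\le0,\qquad uH_u=0. \tag{2}
$$

The components of $\{t\in[0,1]:u(t)<0\}$ are called *free arcs*. We require the strict Legendre-Clebsch condition on these arcs:

(C3) $H_{uu}(t,y(t),u(t))\ge\alpha$ whenever $u(t)<0$.

Let $\mathcal U$ be the set of all controls arising from problems with (C1)–(C3), and let $\mathcal U_J$ consist of those with exactly $J$ free arcs. The letters $c,C$ denote positive constants depending only on $n,\rho,M,\alpha$. The sign $\asymp$ denotes two-sided estimates with such constants. By Cauchy's estimates and Gronwall's lemma, $\|y\|_\infty\le C$.

The following is a complex version of Lemma 2.1 in Alt (2003).

**LEMMA 2.1** *There is a constant $r>0$ with the following property. If $u\in\mathcal U$ and $t_0$ lies on a free arc, then there is a holomorphic function on $|z-t_0|<r$, bounded by $2$, which agrees with $u$ on the part of that arc in the disc. Moreover, $u$ is Lipschitz continuous with constant $C$.*

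*Proof.* By (2), (C3) and the implicit function theorem, $(y,u)$ solves

$$
\dot y=f,\qquad \dot u=-(H_{ut}+H_{uy}f)/H_{uu}
$$

on the arc. The right-hand side is holomorphic and bounded by $C$ on a polydisc of radius $c$ about $(t_0,y(t_0),u(t_0))$. Cauchy's existence and uniqueness theorem gives the extension. The last assertion holds because $u$ is continuous, $|\dot u|\le C$ on the free arcs, and $u=0$ elsewhere. ■

We define the switching function $s(t)=H_u(t,y(t),0)$. By (C2) and (C3) there is a constant $u_0>0$ such that

$$
H_{uu}(t,y(t),v)\ge\alpha/2\quad\text{for } v\in[u(t),0],\qquad\text{if } -u_0\le u(t)<0. \tag{3}
$$

Since $H_u=0$ on the free arcs, it follows that

$$
|u(t)|\le(2/\alpha)\,|s(t)|\qquad\text{if } |u(t)|\le u_0. \tag{4}
$$

## 3. Number of arcs

A bounded analytic function with many zeros is small. The switching function is in general not analytic, but it solves a Volterra equation for which the same conclusion holds.

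**LEMMA 3.1** *Given $R,C_0>0$, there is $h_0\in\,]0,R/4]$ with the following property. Let $I=[t_0,t_0+h]$ with $h\le h_0$, let $\mathbb D=\{z:|z-t_0|\le R\}$, and let $s$ be Lipschitz continuous on $I$ with*

$$
s(t)=G(t)+\int_{t_0}^tk(t,\tau)\,d\tau .
$$

*Suppose that $k$ is continuous, that $G$ and $k(\cdot,\tau)$ are holomorphic near $\mathbb D$, and that $|G(z)|\le C_0$ and $|k(z,\tau)|\le C_0|s(\tau)|$ for $z\in\mathbb D$, $\tau\in I$. If $s$ has $m$ distinct zeros in $I$, then $\|s\|_I\le3C_0\,3^{-m}$.*

*Proof.* Let $\omega(z)=\prod_{i=1}^m(z-\tau_i)$, where the $\tau_i$ are these zeros. Then $\Theta=\sup_I|s/\omega|$ is finite. Fix $t\in I$ different from the $\tau_i$, and put $W(z)=(z-t)\omega(z)$. Summing over the zeros $\xi$ of $W$ we have

$$
\frac{s(t)}{\omega(t)}=\sum_\xi\frac{s(\xi)}{W'(\xi)}
=\sum_\xi\frac{G(\xi)}{W'(\xi)}+\int_I\sum_{\xi>\tau}\frac{k(\xi,\tau)}{W'(\xi)}\,d\tau .
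$$

With $\mathbb D_\tau=\mathbb D\cap\{\operatorname{Re}z\ge\tau\}$ the residue theorem gives

$$
\frac{s(t)}{\omega(t)}=\frac1{2\pi i}\oint_{\partial\mathbb D}\frac{G(z)}{W(z)}\,dz+\int_I\frac1{2\pi i}\oint_{\partial\mathbb D_\tau}\frac{k(z,\tau)}{W(z)}\,dz\,d\tau .
$$

The first term has modulus at most $\frac43C_0(4/(3R))^m$.

On both the circular and the vertical part of $\partial\mathbb D_\tau$ we have $|z-\tau_i|\ge|\tau-\tau_i|$. Hence $|k(z,\tau)/\omega(z)|\le C_0\Theta$ there, and the second term has modulus at most

$$
C_0\Theta\int_{-h}^{h}\Big(\frac43+\frac1\pi\operatorname{arsinh}\frac R{|\theta|}\Big)d\theta .
$$

This is at most $\Theta/2$ if $h_0$ is small, independently of $m$. Thus $\Theta\le3C_0(4/(3R))^m$. Since $|\omega|\le(R/4)^m$ on $I$, the assertion follows. ■

**THEOREM 3.1** *Let (C1)–(C3) hold. If $u$ has at least $J$ free arcs, then*

$$
\|u\|_\infty\le Ce^{-cJ}. \tag{5}
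$$

*In particular, the number of free arcs is finite.*

*Proof.* Let $Y(z;\tau,v)$ solve $Y'=f(z,Y,0)$, $Y(\tau)=v$. There is a constant $R>0$ such that $Y$ is holomorphic and bounded for $|z-\tau|<3R$ and $|v-y(\tau)|<c$, with $z$ and the state component staying in the domain given by $Q_{\rho/2}$. We put

$$
G_\tau(z)=H_u\big(z,Y(z;\tau,y(\tau)),0\big).
$$

Then $|G_\tau|\le C$ and $G_\tau(\tau)=s(\tau)$. Since $Y_\tau=-Y_vf(\tau,v,0)$,

$$
\partial_\tau G_\tau(z)=H_{uy}\,Y_v\,\big[f(\tau,y(\tau),u(\tau))-f(\tau,y(\tau),0)\big].
$$

Therefore, for $|t-t_0|\le R$,

$$
s(t)=G_{t_0}(t)+\int_{t_0}^t\partial_\tau G_\tau(t)\,d\tau,\qquad|\partial_\tau G_\tau(z)|\le C|u(\tau)|. \tag{6}
$$

We divide $[0,1]$ into intervals of a fixed small length $h$, on each of which $u$ varies by at most $u_0/2$. It suffices to consider large $J$. The right endpoints of the free arcs give at least $J-1$ common zeros of $u$ and $s$. One interval $I$ contains at least $h(J-1)$ of them. On $I$ we have $|u|\le u_0/2$, so (4), (6) and Lemma 3.1 yield $|s|+|u|\le Ce^{-cJ}$ on $I$.

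Now suppose that $|s|+|u|\le\eta\le\min\{1,u_0/2\}$ on one of the intervals. Let $I'$ be an adjacent interval and $t_0$ the common endpoint. By (6), $|G_{t_0}|\le C\eta$ on the first interval. The two-constants theorem (see Ransford, 1995, Section 4.3) gives $|G_{t_0}|\le C\eta^\vartheta$ on $I'$, where $\vartheta\in\,]0,1]$ depends only on $h/R$. Since $|u|\le u_0$ on $I'$, we obtain from (4), (6) and Gronwall's lemma that $|s|+|u|\le C\eta^\vartheta$ on $I'$.

At most $1/h$ such steps prove (5). Infinitely many free arcs would force $u=0$, which is a contradiction. ■

## 4. Upper estimates

For $\mathcal A\subset C[0,1]$, the *metric entropy* $\mathcal E_\varepsilon(\mathcal A)$ is the logarithm of the least number of sets of diameter at most $2\varepsilon$ that cover $\mathcal A$. We always assume $L=\log(1/\varepsilon)\ge1$. We use the following classical fact (Kolmogorov, Tikhomirov, 1961):

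(E) The functions that are holomorphic and bounded by a fixed constant on a fixed complex neighbourhood of $[0,1]$ have entropy $O(L^2)$.

By (5) we can fix a constant $C_1$ such that $\|u\|_\infty\le\varepsilon$ whenever $u$ has more than $C_1L$ free arcs. In the next two proofs it suffices to construct sets of diameter $C\varepsilon$, since $\varepsilon$ can then be replaced by $\varepsilon/C$.

We first approximate arc by arc.

**LEMMA 4.1** *Let $1\le J\le C_1L$. Every $u\in\mathcal U_J$ can be approximated uniformly, with error at most $\varepsilon$, by a piecewise polynomial with at most $CJL/(1+\log J)$ knots and coefficients. Moreover,*

$$
\mathcal E_\varepsilon(\mathcal U_J)\le CL^2J/(1+\log J).
$$

*Proof.* We cut the free arcs into at most $CJ$ pieces of length at most $r/(eJ)$. On a piece with midpoint $\tau$ and length $h$, Lemma 2.1 gives

$$
u(\tau+\theta h)=\sum_{l\ge0}a_l\theta^l\quad(|\theta|\le1/2),\qquad|a_l|\le2(eJ)^{-l}.
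$$

Keeping the first $\lceil(L+1)/(1+\log J)\rceil$ terms proves the first assertion.

We classify the controls by the number of pieces and by the values of the endpoints and retained coefficients, rounded to accuracy $\varepsilon$. The logarithm of the number of classes satisfies the stated bound. For two controls in one class, points with the same $\theta$ on corresponding pieces are $C\varepsilon$-close, and so are the values at these points. Both controls are Lipschitz continuous and vanish outside their pieces. Hence their distance is at most $C\varepsilon$. ■

If there are many arcs, the solution stays in a thin tube, and only a few Taylor coefficients of the data matter.

**LEMMA 4.2** *For $1\le J\le C_1L$ we have $\mathcal E_\varepsilon(\mathcal U_J)\le CL^2(L/J)^{n+1}$.*

*Proof.* By Lemma 4.1 we may assume that $J$ exceeds a large constant. Let $\bar x$ solve $\dot{\bar x}=\psi(t,\bar x,0)$, $\bar x(0)=a$. By (5) and Gronwall's lemma, $\bar x$ exists on $[0,1]$ and $\|x-\bar x\|_\infty\le Ce^{-cJ}$. By Cauchy's existence theorem it extends holomorphically to a fixed set $[0,1]_{r_1}$, $r_1\le\rho$, with values within $\rho/4$ of $[-1,1]^n$.

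By (E) we can select at most $e^{CJ^2}$ of these functions such that every $\bar x$ is within $2e^{-J}$ of a selected function $\xi$ on $[0,1]$. For this $\xi$ we expand

$$
F(t,\zeta)=(\varphi,\psi)\big(t,(\xi(t),0)+\tfrac\rho2\zeta\big)=\sum_\nu F_\nu(t)\zeta^\nu,\qquad\zeta\in\mathbb C^{n+1},\ |\zeta|\le1 .
$$

The $F_\nu$ are holomorphic and bounded by $M$ on $[0,1]_{r_1}$. The solution $(x,u)$ lies in a tube $|\zeta|\le e^{-c'J}\le1/2$, and $|u|\le u_0$.

Let $D=\lceil2L/(c'J)\rceil$. We classify the solutions by $\xi$, by $y(0)$ to accuracy $\varepsilon$, and by the $F_\nu$ of total order at most $D$, to accuracy $\varepsilon$ on $[0,1]$. By (E), the logarithm of the number of classes is at most

$$
CJ^2+CL+CL^2(D+1)^{n+1}\le CL^2(L/J)^{n+1}.
$$

Consider two solutions $(y,u)$ and $(\hat y,\hat u)$ in one class. In the tube, $F-\hat F$ and its first $\zeta$-derivatives are bounded by

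$$
C\varepsilon+C\sum_{l>D}l^{n+1}e^{-c'J(l-1)}\le C\varepsilon+Ce^{-c'JD/2}\le C\varepsilon .
$$

Hence $|f-\hat f|+|H_u-\hat H_u|\le C\varepsilon$ there, for $|\lambda|\le C$. If $u(t)<\hat u(t)$, then $u(t)<0$, and (2), (3) give at this $t$

$$
\tfrac\alpha2(\hat u-u)\le H_u(t,y,\hat u)\le H_u(t,y,\hat u)-\hat H_u(t,\hat y,\hat u)\le C(|y-\hat y|+\varepsilon).
$$

By symmetry, $|u-\hat u|\le C(|y-\hat y|+\varepsilon)$ for all $t$. Gronwall's lemma now yields $\|y-\hat y\|_\infty+\|u-\hat u\|_\infty\le C\varepsilon$. ■

## 5. Model problems

To show that both estimates are sharp, we use the boundary arcs to move the solution from one free extremal to another. The pair $(x,u)$ then carries a label in $\mathbb R^{n+1}$ on each free arc, and a perturbation of the cost can act differently on arcs with different labels.

For $J\ge1$ let $\Omega=[0,1]_1$ and

$$
\delta=e^{-\kappa J},\qquad g(t)=\delta\cos2\pi Jt,\qquad t_j=\frac{j+1/2}{J},\qquad I_j=\Big[t_j-\frac1{18J},\,t_j+\frac1{18J}\Big],
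$$

where $j=0,\dots,J-1$. The constants in this section do not depend on $\kappa$, which is taken sufficiently large, independently of $J$. On each $I_j$,

$$
\cos2\pi Jt\le-\tfrac12,\qquad\cos6\pi Jt\le-\tfrac12. \tag{7}
$$

Vectors in $\mathbb R^{n+1}$ are indexed by $0,\dots,n$, and $e_1$ is the unit vector with index $1$. For a function $b=(b_0,B)$ of $t$, with $B=(b_1,\dots,b_n)$, we put

$$
w=u-g+b_0x_1,\qquad E(t)=\int_0^tb_1B\,d\tau,\qquad Z(t,x,u)=(-w,\ wE-b_1x).
$$

Let $\mathcal B$ be the space of bounded holomorphic functions on $([0,1]\times\mathbb R^{n+1})_1$ that are real at real points, with the supremum norm $\|\cdot\|$. For $\Phi\in\mathcal B$ we consider

$$
(\mathrm{OC})_\Phi\qquad\mathrm{Min}\ \int_0^1\big(\tfrac12w^2+\Phi(t,x,u)\big)\,dt+\lambda_fx_1(1)
$$

subject to $\dot x=Bw$, $x(0)=a$, $u\le0$. For this problem

$$
H_u=w+B^T\lambda+\Phi_u,\qquad\dot\lambda=-(w+B^T\lambda)\,b_0e_1-\Phi_x^T,\qquad\lambda(1)=\lambda_fe_1. \tag{8}
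$$

**LEMMA 5.1** *Let $\gamma^0=0$ and $\gamma^1,\dots,\gamma^{J-1}\in[0,J]^{n+1}$. There are $a,\lambda_f$ with $|a|,|\lambda_f|\le C\delta^2$ and a real entire function $b$ with*

$$
\|g\|_\Omega,\ \|b\|_\Omega\le\tfrac14,\qquad\|b\|_\infty\le C\delta,\qquad\|\dot b\|_\infty\le CJ\delta,\qquad|b_1|\ge\delta/4\ \text{ on all } I_j, \tag{9}
$$

*such that system (2) for $(\mathrm{OC})_0$ has a solution with a continuous admissible control $u^0$, $\|u^0\|_\infty\le2\delta$, and*

$$
Z(t,x^0(t),u^0(t))=\delta^3b_1(t)\,\gamma^j\qquad\text{for } t\in I_j,\quad j=0,\dots,J-1. \tag{10}
$$

*Proof.* Let $\chi$ be a positive multiple of $\sin^2(k\theta)/\theta^2$, and put

$$
\chi_l=\int_{l-1/2}^{l+1/2}\chi(\theta)\,(\cos2\pi\theta)_+\,d\theta,\qquad l\in\mathbb Z .
$$

We normalize $\chi$ by $\chi_0=1$, and fix $k$ so large that $\sum_{l\ne0}\chi_l\le1/4$. The function $\chi$ is entire of exponential type, and $\chi,\chi'=O(\theta^{-2})$ on the real line. We fix $\beta_*\in\,]0,1]$ with $\beta_*\sum_l\chi(\theta-l)\le1/4$ for all real $\theta$.

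For $\beta=(\beta_1,\dots,\beta_{J-1})$ with $\beta_l\in[-\beta_*,\beta_*]^{n+1}$ we define

$$
b(t)=\delta\Big(e_1\cos6\pi Jt+\sum_{l=1}^{J-1}\beta_l\,\chi(Jt-l)\Big).
$$

Then $|g|,|b|\le\delta e^{CJ}$ on $\Omega$. Together with (7), this shows that (9) holds for large $\kappa$.

Next we solve the globally Lipschitz system

$$
\dot x=-B(b_1\lambda_1+\mu),\qquad\dot\lambda_1=b_0\mu,\qquad\mu=\sigma_+,\qquad\sigma=g-b_0x_1-b_1\lambda_1
$$

on $[0,1]$, with $x(t_0)=0$ and $\lambda_1(t_0)=0$. The solution depends continuously on $\beta$. Gronwall's lemma gives $|x|+|\lambda_1|\le C\delta^2$, and hence $|\sigma-g|\le C\delta^3$. We put

$$
u^0=\min\{\sigma,0\},\qquad\lambda=\lambda_1e_1,\qquad a=x(0),\qquad\lambda_f=\lambda_1(1).
$$

Then $w=-b_1\lambda_1-\mu$ and $H_u=-\mu$. By (8), system (2) is satisfied.

The label $\ell=(\lambda_1,\,-x-\lambda_1E)$ satisfies $\ell(t_0)=0$ and

$$
\dot\ell=(b_0,\ B-b_0E)\,\mu=b\,g_++O(\delta^4).
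$$

On $I_j$ we have $\mu=0$ by (7). Hence $\ell$ is constant on $I_j$, and $Z=b_1\ell$ there. It remains to achieve $\ell(t_j)=\delta^3\gamma^j$.

The integral of $\cos6\pi\theta\,(\cos2\pi\theta)_+$ over a period vanishes. Therefore

$$
\Delta_j(\beta):=J\delta^{-2}\big(\ell(t_j)-\ell(t_{j-1})\big)=\sum_{l=1}^{J-1}\chi_{j-l}\,\beta_l+O(\delta^2),
$$

and so $|\Delta(\beta)-\beta|\le\beta_*/2$ for large $\kappa$. The desired values $\Delta^*_j=J\delta(\gamma^j-\gamma^{j-1})$ satisfy $|\Delta^*|\le J^2\delta\le\beta_*/2$. Thus $\beta\mapsto\beta-\Delta(\beta)+\Delta^*$ maps the cube $|\beta|\le\beta_*$ into itself. By Brouwer's theorem it has a fixed point, which gives (10). ■

We keep these data. For any $u\in L^2$, let $x$ be the state and let $\lambda$ be given by (8). The gradient of the cost as a function of $u$ is $\mathcal G_\Phi(u)=H_u$. It has the form $\mathcal G_0(u)+\mathcal R_\Phi(u)$, where

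$$
\mathcal R_\Phi(u)=\Phi_u+B^T\Lambda,\qquad\dot\Lambda=-(B^T\Lambda)\,b_0e_1-\Phi_x^T,\qquad\Lambda(1)=0. \tag{11}
$$

Both $\Lambda$ and $\mathcal R_\Phi(u)$ are linear in $\Phi$. Cauchy's estimates and Gronwall's lemma give, for $p=2$ and $p=\infty$,

$$
\|\mathcal R_\Phi(u)\|_\infty\le C\|\Phi\|,\qquad\|\mathcal R_\Phi(u)-\mathcal R_\Phi(v)\|_p\le C\|\Phi\|\,\|u-v\|_p. \tag{12}
$$

**LEMMA 5.2** *If $\|\Phi\|\le\delta^3$, then the cost of $(\mathrm{OC})_\Phi$ is strongly convex in $u\in L^2$, and the unique global solution $u_\Phi$ belongs to $\mathcal U_J$. Its junctions are nontangential, and $u_\Phi<0$ on all $I_j$. If also $\|\Psi\|\le\delta^3$, then*

$$
\|u_\Phi-u_\Psi\|_\infty\le C\|\Phi-\Psi\|. \tag{13}
$$

*Proof.* By (8), (9) and (12), the map

$$
u\mapsto u-\mathcal G_\Phi(u)=g-b_0x_1-B^T\lambda-\Phi_u
$$

has Lipschitz constant at most $C\delta\le1/2$, both in $L^2$ and in $C[0,1]$. Hence $\mathcal G_\Phi$ is strongly monotone in $L^2$, and the cost is strongly convex. Its constrained minimizer is the fixed point in $C[0,1]$ of the contraction $u\mapsto\min\{0,u-\mathcal G_\Phi(u)\}$. For $\Phi=0$ this is $u^0$. Estimate (13) follows from (12).

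In particular $\|u_\Phi\|_\infty\le3\delta$, and therefore $x,\dot x,\lambda,\dot\lambda$ are bounded by $C\delta^2$. On $Q_1$ we have $|w|\le11/4$, and at real points $H_{uu}=1+\Phi_{uu}\ge1/2$. Thus (C1)–(C3) hold.

The switching function $s=-g+b_0x_1+B^T\lambda+\Phi_u(t,x,0)$ satisfies

$$
|s+g|\le C\delta^3,\qquad|\dot s+\dot g|\le CJ\delta^3 .
$$

So $s$ has exactly $2J$ zeros, all of them simple. It is negative at $0$ and $1$, and positive on each $I_j$. Since $H$ is strictly convex in $u$, we have $u_\Phi(t)<0$ if and only if $s(t)>0$. Hence there are exactly $J$ free arcs. At a junction, the derivative of $u_\Phi$ from the free side is $-\dot s/H_{uu}\ne0$. ■

These controls have norm of order $e^{-\kappa J}$. The exponential form of (5) is therefore sharp.

## 6. Lower estimates

From now on $\kappa$ is fixed. Let $D,d\ge1$ be integers with

$$
K:=D^{n+1}\le\frac J{1+\log J},\qquad d\ge nJ. \tag{14}
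$$

We enumerate $\Gamma=\{0,\dots,D-1\}^{n+1}$ as $\gamma^0=0,\gamma^1,\dots,\gamma^{K-1}$, continue this sequence with period $K$, and apply Lemma 5.1. Each label then occurs on at least $m=\lfloor J/K\rfloor\ge(1+\log J)/2$ equally spaced arcs.

Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $d$ and period $T=mK/J\in[1/2,1]$. We first show that the arcs with a single label suffice to control such a polynomial.

**LEMMA 6.1** *For $p\in\mathcal P$ and $\gamma\in\Gamma$,*

$$
\|p\|_\Omega\le e^{Cd}\max\{\|p\|_{I_j}:\gamma^j=\gamma\}.
$$

*Proof.* Let the maximum be $1$, and let $\gamma=\gamma^j$ with $j<K$. We write $p(t)=\sum_{|\nu|\le d}\hat p_\nu e^{2\pi i\nu t/T}$. For each integer $\nu_0$,

$$
\sum_{\nu\equiv\nu_0\ (\mathrm{mod}\ m)}\hat p_\nu e^{2\pi i\nu t/T}=\frac1m\sum_{l=0}^{m-1}e^{-2\pi i\nu_0l/m}\,p(t+lK/J).
$$

The right-hand side is bounded by $1$ for $t\in I_j$. Up to a factor of modulus one, the left-hand side is a polynomial of degree $k\le2d/m$ in $z=e^{2\pi iJt/K}$. As $t$ runs through $I_j$, the point $z$ covers an arc of length $2\pi/(9K)$.

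If $k\ge1$, Lagrange interpolation at $k+1$ equally spaced points of this arc bounds the coefficients by

$$
\sum_{l=0}^k\frac{(CKk)^k}{l!\,(k-l)!}\le(CK)^k .
$$

For $k=0$ the bound is trivial. Since $\log(CK)\le Cm$, we get $|\hat p_\nu|\le e^{Cd}$ for all $\nu$. This implies the assertion. ■

**LEMMA 6.2** *Let (14) hold. There are a subspace $V\subset\mathcal B$ of finite dimension at least $Kd$ and a number $X$ with $\delta^{-3}\le X\le e^{C(JD+d)}$ such that*

$$
\|\Phi-\Psi\|\le X\,\|u_\Phi-u_\Psi\|_\infty\qquad\text{for all }\Phi,\Psi\in V\text{ with }\|\Phi\|,\|\Psi\|\le1/X .
$$

*Proof.* For $\gamma\in\Gamma$ and $p=(p_\gamma)\in\mathcal P^\Gamma$ we define

$$
q_\gamma=\prod_{i=0}^n\ \prod_{\substack{0\le l<D\\ l\ne\gamma_i}}(Z_i-\delta^3b_1l),\qquad
\Phi^p=e^{-x^Tx-u^2}\sum_{\gamma\in\Gamma}p_\gamma(t)\,(w+\delta^3b_1\gamma_0)\,q_\gamma^2 .
$$

Each summand contains at most $2(n+1)D$ affine factors in $(x,u)$, whose coefficients are bounded by $C$ on $\Omega$. On the domain of $\mathcal B$ the exponential factor is bounded by $Ce^{-|(x,u)|^2}$. Since $D\le K\le J$, we obtain

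$$
\|\Phi^p\|\le K(CD)^{CD}\max_\gamma\|p_\gamma\|_\Omega\le e^{CJD}\max_\gamma\|p_\gamma\|_\Omega. \tag{15}
$$

We evaluate the derivatives of $\Phi=\Phi^p$ along $(x^0,u^0)$ on $I_j$. By (10), $q_\gamma=0$ for $\gamma\ne\gamma^j$, so these summands have zero gradient in $(x,u)$. For $\gamma=\gamma^j$ the factor $w+\delta^3b_1\gamma_0$ vanishes, and $|q_\gamma|\ge(\delta^4/4)^{(n+1)D}$ by (9). The gradient of $\Phi$ is thus a multiple of that of $w$, and

$$
\Phi_x^T=\Phi_u\,b_0e_1,\qquad|\Phi_u|\ge e^{-CJD}|p_{\gamma^j}(t)|\qquad\text{on } I_j. \tag{16}
$$

Let $\Lambda$ be defined by (11) with $u=u^0$. We impose the $nJ$ linear conditions $\Lambda(t_j)=0$, $j=0,\dots,J-1$, on $p$. They define a subspace $\mathcal P_0$ of dimension at least $K(2d+1)-nJ\ge Kd$.

By (11) and (16), $\dot\Lambda=-\mathcal R_\Phi(u^0)\,b_0e_1$ on $I_j$. For $p\in\mathcal P_0$ this bounds first $\|\Lambda\|_{I_j}$ and then $\|\Phi_u\|_{I_j}$ by $C\|\mathcal R_\Phi(u^0)\|_{I_j}$. With $S=\bigcup_jI_j$, it follows from (16) and Lemma 6.1 that

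$$
\max_\gamma\|p_\gamma\|_\Omega\le e^{C(JD+d)}\,\|\mathcal R_\Phi(u^0)\|_S .
$$

Hence $p\mapsto\Phi^p$ is injective on $\mathcal P_0$. Let $V$ be the image. By (15),

$$
\|\Phi\|\le X_1\|\mathcal R_\Phi(u^0)\|_S\quad\text{for }\Phi\in V,\qquad X_1=e^{C(JD+d)}. \tag{17}
$$

Now let $\Phi,\Psi\in V$ have norm at most $\delta^3$. By Lemma 5.2, $\mathcal G_\Phi(u_\Phi)=\mathcal G_\Psi(u_\Psi)=0$ on $S$. Therefore

$$
\mathcal R_{\Phi-\Psi}(u_\Phi)=\mathcal G_\Phi(u_\Phi)-\mathcal G_\Psi(u_\Phi)=\mathcal G_\Psi(u_\Psi)-\mathcal G_\Psi(u_\Phi)\qquad\text{on } S .
$$

The right-hand side is bounded by $\frac32\|u_\Phi-u_\Psi\|_\infty$. Using (12) and (13) to replace $u_\Phi$ by $u^0$ on the left, we obtain from (17)

$$
\|\Phi-\Psi\|\le X_1\Big(\tfrac32\|u_\Phi-u_\Psi\|_\infty+C\|\Phi\|\,\|\Phi-\Psi\|\Big).
$$

The assertion follows with $X=\max\{3X_1,2CX_1,\delta^{-3}\}$. ■

This leads to our main result.

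**THEOREM 6.1** *Let $\mathcal U$ and $\mathcal U_J$ be defined by (C1)–(C3), with $n\ge1$, $0<\rho\le1$, $M\ge5$ and $0<\alpha\le1/2$. There is a constant $c_0>0$ such that, for $1\le J\le c_0L$,*

$$
\mathcal E_\varepsilon(\mathcal U_J)\asymp L^2\min\Big\{\frac J{1+\log J},\ \Big(\frac LJ\Big)^{n+1}\Big\}. \tag{18}
$$

*For sufficiently small $\varepsilon$,*

$$
\mathcal E_\varepsilon(\mathcal U)\asymp L^2\Big(\frac L{\log L}\Big)^{\frac{n+1}{n+2}}. \tag{19}
$$

*Both statements remain true if only strongly convex problems with nontangential junctions are admitted.*

*Proof.* The upper estimate in (18) follows from Lemmas 4.1 and 4.2. For the lower estimate we take a small constant $c_1\le1/4$, put $c_0=c_1/n$, and choose

$$
d=\lceil c_1L\rceil,\qquad D=\Big\lfloor\min\Big\{\Big(\frac J{1+\log J}\Big)^{1/(n+1)},\ \frac{c_1L}J\Big\}\Big\rfloor .
$$

Then $D\ge1$, (14) holds, and $JD+d\le3c_1L$. For small $c_1$, Lemma 6.2 gives $X\le\varepsilon^{-1/4}$ and $\dim V\ge cN_*(\varepsilon,J)$. The map $v\mapsto u_{v/X}$ sends the unit ball of $V$ continuously into $\mathcal U_J$, and

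$$
\|u_{v/X}-u_{v'/X}\|_\infty\ge\varepsilon^{1/2}\|v-v'\|. \tag{20}
$$

By comparison of volumes, the ball contains at least $(3\varepsilon^{1/2})^{-\dim V}$ points with mutual distances at least $3\varepsilon^{1/2}$. Their controls have mutual distances at least $3\varepsilon$. Since $L\ge4$, this proves (18).

For (19), note that the zero control and all controls with more than $C_1L$ free arcs lie in one set of diameter $2\varepsilon$. By Lemmas 4.1 and 4.2,

$$
\mathcal E_\varepsilon(\mathcal U)\le\log(1+C_1L)+CL\max_{J\ge1}N_*(\varepsilon,J).
$$

The first term of the minimum in (1) increases with $J$, and the second decreases. At $J=\lfloor J_*\rfloor$ both are of order $(L/\log L)^{(n+1)/(n+2)}$. This gives the upper estimate, and (18) with this $J$ gives the lower one. The last assertion follows from Lemma 5.2. ■

We now pass to real parameters. Some stability must be required, since otherwise one real number could encode any control. The two conditions below, and the arguments used for them, follow DeVore, Howard, Micchelli (1989) and Petrova, Wojtaszczyk (2021).

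**COROLLARY 6.1** *Let $\varepsilon$ be sufficiently small and $1\le J\le c_0L/4$. Let $\Pi\subset\mathbb R^N$, and let $\pi:\mathcal U_J\to\Pi$ and $P:\Pi\to L^1(0,1)$ satisfy $\|u-P(\pi(u))\|_1\le\varepsilon$ for all $u\in\mathcal U_J$. Assume that*

*(a) $\pi$ is continuous with respect to $\|\cdot\|_\infty$, or*

*(b) $\Pi\subset[-1,1]^N$ and $P$ has Lipschitz constant at most $\varepsilon^{-A}$, for a fixed $A\ge1$.*

*Then $N\ge cN_*(\varepsilon,J)$, where in case (b) the constant also depends on $A$. Conversely, there are maps with property (b) and $N\le CN_*(\varepsilon,J)$.*

*Proof.* By the Lipschitz bound of Lemma 2.1, $\|u-\hat u\|_\infty^2\le C\|u-\hat u\|_1$ on $\mathcal U$. For small $\varepsilon$, controls at uniform distance at least $\varepsilon^{1/4}$ therefore have $L^1$-distance greater than $3\varepsilon$. We use (20) with $\varepsilon^{1/4}$ in place of $\varepsilon$. Then still $\dim V\ge cN_*(\varepsilon,J)$.

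In case (a), suppose that $N<\dim V$. By the Borsuk-Ulam theorem, two antipodal points of the unit sphere of $V$ receive the same parameters. Their controls are then $2\varepsilon$-close in $L^1$, which contradicts (20).

In case (b), the proof of Theorem 6.1 provides at least $e^{cLN_*}$ controls with mutual $L^1$-distances greater than $3\varepsilon$. Their parameters have mutual distances at least $\varepsilon^{A+1}$. Hence $e^{cLN_*}\le(3\varepsilon^{-A-1})^N$.

For the converse we choose, by (18), an $\varepsilon$-net in $\mathcal U_J$ with at most $e^{CLN_*}$ elements. We assign its elements to distinct points of $\varepsilon\mathbb Z^N\cap[-1,1]^N$, which is possible with $N\le CN_*$. All controls take values in $[-1,0]$, so the resulting map $P$ has Lipschitz constant at most $1/\varepsilon$. ■

For $J\le J_*$ we have $N_*\asymp JL/(1+\log J)$. In this range no stable parameterization improves on the piecewise polynomials of Lemma 4.1 by more than a constant factor. The last result shows that this range cannot be enlarged.

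**THEOREM 6.2** *Let $\varepsilon$ be sufficiently small and $1\le J\le c_0L$. The control $u=\min\{0,g\}$ belongs to $\mathcal U_J$. Every piecewise polynomial, with arbitrary knots and degrees, that approximates $u$ uniformly with error at most $\varepsilon$ has at least $cJL/\log L$ coefficients, where a piece of degree $k$ counts $k+1$.*

*Proof.* The control solves (OC) with $\varphi=\frac12(u-g)^2$ and $\psi=0$, $\phi=0$, $a=0$. By the choice of $c_0$ we have $\delta\ge\varepsilon^{1/2}$. We may assume that there are at most $L^2$ coefficients.

Suppose that one piece meets two of the intervals $I_j$. Then it contains a neighbourhood of radius $1/(6J)$ of a junction point. By Markov's inequality, the second derivative of its polynomial is at most $C\delta J^2L^8$ there. The central second difference of $u$ at the junction, with step $\varepsilon^{1/4}/J$, has modulus at least $c\delta\varepsilon^{1/4}$. Hence

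$$
c\delta\varepsilon^{1/4}\le4\varepsilon+C\delta L^8\varepsilon^{1/2},
$$

which is false for small $\varepsilon$. So different intervals $I_j$ are covered by different pieces.

Each $I_j$ contains an interval of length $1/(9JL^2)$ belonging to one piece. Let $k$ be the least even integer exceeding the degree of this piece. The $k$-th difference with step $1/(9JL^2k)$ annihilates the polynomial, while $|g^{(k)}|\ge\frac12\delta(2\pi J)^k$ on $I_j$ by (7). Therefore

$$
2^k\varepsilon\ge\frac\delta2\Big(\frac{2\pi}{9L^2k}\Big)^k .
$$

Since $k\le L^2+1$, this gives $k\ge cL/\log L$. Summation over $j$ completes the proof. ■

For $J_*\le J\le c_0L$, piecewise polynomials thus exceed $N_*$ by a factor of order $(J/J_*)^{n+2}$. On the whole class $\mathcal U$ they need order $L^2/\log L$ coefficients, compared with the optimal order $L\,(L/\log L)^{(n+1)/(n+2)}$.

Our upper estimates concern the representation of controls. Lemma 4.2 does not provide an efficient algorithm that attains the optimal order beyond $J_*$. We have also not determined the sharp order for several controls, or for autonomous problems of a given state dimension.
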